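# Sequential optimality conditions with exact multipliers for composed convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f+g\circ h$ over a reflexive Banach space $X$. Here $f$ and $g$ are proper, convex and lower semicontinuous, $g$ is $K$-increasing on a Banach space ordered by a convex cone $K$, and $h$ is $K$-convex and star $K$-lower semicontinuous. For continuous $h$, Boţ, Csetnek and Wanka characterized the optimal solutions by sequences of multipliers which are exact subgradients of $g$ at nearby points. We prove that continuity is not needed if the closure of $K$ is generalized polyhedral, or if $h$ is locally bounded on its domain. For an arbitrary cone, convex combinations of such multipliers suffice. Conversely, if $\dim X\ge2$ and the closure of $K$ has closed linear span, exact multipliers exist for all data only in the generalized polyhedral case.

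**Key Words.** convex programming, sequential optimality conditions, star lower semicontinuity, polyhedral cone

**AMS subject classification.** 90C25, 90C46, 49J52, 46B40

## 1 Introduction

Building on Thibault [14] and on their perturbation approach [2], Boţ, Csetnek and Wanka gave in [1] two qualification free characterizations of the optimal solutions of

$$(P)\qquad \inf_{x\in X}\,[f(x)+g(h(x))].$$

Here $X$ is a reflexive Banach space, $Y$ is a Banach space ordered by a convex cone $K$, $f$ and $g$ are proper, convex and lower semicontinuous, and $h$ is $K$-convex.

Suppose that $h:X\to Y$ is continuous and $g$ is $K$-increasing on $Y$. Theorem 3.9 in [1] says that a feasible point $a$ is optimal if and only if there are sequences, with $p_n=x_n$, such that

$$\begin{cases} y_n^*\in K^*,\quad u_n^*\in\partial f(p_n),\quad v_n^*\in\partial(y_n^*h)(x_n),\\ u_n^*+v_n^*\to0,\quad x_n\to a,\quad p_n\to a,\\ f(p_n)-\langle u_n^*,p_n-x_n\rangle+\langle y_n^*,h(x_n)-h(a)\rangle-f(a)\to0\end{cases}\tag{1}$$

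and

$$y_n^*\in\partial g(y_n),\quad y_n\to h(a),\quad g(y_n)-\langle y_n^*,y_n-h(a)\rangle-g(h(a))\to0.\tag{2}$$

We call these multipliers *exact*, because the same $y_n^*$ occurs in (1) and (2). Theorem 3.6 in [1] allows discontinuous, $K$-epi-closed functions $h$. In return it requires $Y$ to be reflexive, and only $y_n^*+e_n^*$ is a subgradient of $g$, with an error $e_n^*\to0$.

Remark 3.12(a) in [1] discusses star $K$-lower semicontinuous $h$ and observes that the argument then no longer yields $y_n\to h(a)$. Nor can one simply move $e_n^*$ from $g$ to $h$, since $h$ may be unbounded on its domain in every neighborhood of $a$.

Our purpose is to determine when exact multipliers exist for star $K$-lower semicontinuous $h$, with $g$ being $K$-increasing on an arbitrary Banach space $Y$. We prove the following.

- Optimality is equivalent to (1)–(2) whenever $h$ is, near $a$, the sum of a bounded part and a part which is convex and star lower semicontinuous with respect to a generalized polyhedral subcone of $\operatorname{cl}K$ (Theorem 3.3). This contains Theorem 3.9 in [1]. If $\operatorname{cl}K$ is generalized polyhedral, it covers every $h$.
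- For every cone, optimality is equivalent to (1) with multipliers which are convex combinations of subgradients as in (2) (Theorem 3.2).
- If $\dim X\ge2$ and $\operatorname{cl}K$ has closed linear span, then (1)–(2) characterize optimality for all data if and only if $\operatorname{cl}K$ is generalized polyhedral (Theorem 3.8). This decides the question for all finite dimensional cones and all generating cones.

Qualification free calculus at nearby points is also due to Penot [12]. It was later extended to $\varepsilon$-subdifferentials and vector problems in reflexive spaces ([7], [11]). Closure formulas for conjugates of compositions, which involve no nearby points, are given in [3] and [15]. To the best of our knowledge, neither Theorem 3.3 nor its converse appears in the literature. The role of polyhedrality is reminiscent of the continuity theorem of Gale, Klee and Rockafellar [6], which we do not use.

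Section 2 collects notation and four classical results. Section 3 treats arbitrary cones, then proves the main theorem, and ends with its converse.

## 2 Preliminaries

All spaces are real, and convergence is in norm unless stated otherwise. Let $K\subseteq Y$ be a convex cone containing $0$, with dual cone $K^*=\{y^*\in Y^*:\langle y^*,k\rangle\ge0\ \forall k\in K\}$. We write $y\le_Ky'$ if $y'-y\in K$, and adjoin a greatest element to get $Y^\bullet=Y\cup\{\infty_Y\}$. The symbols $\delta_C$, $\operatorname{co}C$, $\varphi^*$ and $\partial\varphi$ denote the indicator function, convex hull, conjugate and convex subdifferential.

For $h:X\to Y^\bullet$ let $\operatorname{dom}(h)=h^{-1}(Y)$. The function $h$ is *$K$-convex* if it satisfies the convexity inequality with respect to $\le_K$. For $y^*\in K^*$, the function $y^*h$ equals $\langle y^*,h(\cdot)\rangle$ on $\operatorname{dom}(h)$ and $+\infty$ elsewhere. We call $h$ *star $K$-lower semicontinuous* if all these functions are lower semicontinuous. Taking $y^*=0$ shows that $\operatorname{dom}(h)$ is then closed. We call $h$ *$K$-epi-closed* if $\{(x,y)\in X\times Y:h(x)\le_Ky\}$ is closed. If $g$ is proper and $K$-increasing on $Y$, then $\operatorname{dom}(g^*)\subseteq K^*$.

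A cone $P\subseteq Y$ is *generalized polyhedral* if $P=N+\mathbb R_+k_1+\dots+\mathbb R_+k_r$ for a closed subspace $N$. Its dual cone is the preimage of $\mathbb R^r_+$ under the map $N^\perp\ni y^*\mapsto(\langle y^*,k_i\rangle)_i$. Hence

$$P^*=Z+\mathbb R_+a_1^*+\dots+\mathbb R_+a_m^*\tag{3}$$

for a closed subspace $Z\subseteq Y^*$ and some $a_1^*,\dots,a_m^*\in Y^*$, $m\ge1$.

Besides standard convex analysis ([13], [16]), we use the following results.

**Theorem 2.1** (Brøndsted–Rockafellar [4]) *Let $\varphi$ be a proper, convex and lower semicontinuous function on a Banach space with $\varphi(0)=0$. Let $\delta,\eta>0$ and $\varphi^*(z^*)\le\delta$. Then there exist $x$ and $x^*\in\partial\varphi(x)$ with*
$$\|x\|\le\eta,\qquad\|x^*-z^*\|\le\delta/\eta,\qquad0\le\varphi^*(x^*)\le2\delta.$$

The last estimate follows from the other two, since $\varphi^*(x^*)=\langle x^*,x\rangle-\varphi(x)\le\varphi^*(z^*)+\langle x^*-z^*,x\rangle$.

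**Theorem 2.2** (Fan [5]) *Let $D$ be a nonempty weakly compact convex subset of a Banach space and $W$ a nonempty convex set. Let $L:D\times W\to\mathbb R$ be convex and lower semicontinuous in the first variable and concave in the second. Then $\min_D\sup_WL=\sup_W\min_DL$.*

**Theorem 2.3** (Hoffman [8]) *Let $A$ be a linear map from $\mathbb R^m$ into a normed space. There is $\Gamma>0$ such that, for all $\mu\in\mathbb R^m_+$ and $e\in A(\mathbb R^m_+)$, some $\mu'\in\mathbb R^m_+$ satisfies $A\mu'=e$ and $\|\mu'-\mu\|_\infty\le\Gamma\|e-A\mu\|$.*

**Theorem 2.4** (Lindenstrauss [10]) *If the unit ball of a dual Banach space meets every finite dimensional subspace in a polytope, then the space is finite dimensional.*

## 3 Sequential optimality conditions

From now on $X$ is a reflexive Banach space and $Y$ is a Banach space. We call $(f,g,h,a)$ *admissible* if

- $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ are proper, convex and lower semicontinuous, $g$ is $K$-increasing on $Y$, and $g(\infty_Y):=+\infty$;
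- $h:X\to Y^\bullet$ is $K$-convex and star $K$-lower semicontinuous;
- $a\in\operatorname{dom}(f)\cap h^{-1}(\operatorname{dom}(g))$.

### 3.1 The general case

Let $(f,g,h,a)$ be admissible. For $\varepsilon>0$ let $S_\varepsilon$ be the set of all $y^*$ for which there is $y$ with

$$y^*\in\partial g(y),\qquad\|y-h(a)\|\le\varepsilon,\qquad g(y)-\langle y^*,y-h(a)\rangle-g(h(a))\ge-\varepsilon.$$

Thus (2) means that $y_n^*\in S_{\varepsilon_n}$ for some $\varepsilon_n\to0$.

In the next lemma and in the proofs of Theorems 3.2 and 3.3 we translate the data so that

$$a=0,\qquad h(0)=0,\qquad f(0)=g(0)=0.$$

Then $f^*\ge0$, $g^*\ge0$, and the last requirement in the definition of $S_\varepsilon$ reads $g^*(y^*)\le\varepsilon$. We denote by $U$ a closed ball of positive radius centered at $a$, and put $D=U\cap\operatorname{dom}(h)$. This set is convex and weakly compact.

**Lemma 3.1** *Let $0<\varepsilon_n\to0$.*

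*(a) If (1) holds with $y_n^*\in\operatorname{co}S_{\varepsilon_n}$, then $a$ solves $(P)$.*

*(b) Suppose that $w_n^*\in X^*$ and $y_n^*\in K^*$ satisfy*

$$f^*(w_n^*)\le\varepsilon_n,\qquad\langle w_n^*,x\rangle+\langle y_n^*,h(x)\rangle\ge-\varepsilon_n\quad\forall x\in D.\tag{4}$$

*Then, after omitting finitely many terms, (1) holds with these $y_n^*$. If $a\in\operatorname{int}\operatorname{dom}(h)$ or $f$ is continuous at $a$, one can take $p_n=x_n$.*

**Proof.** (a) By convexity, $g^*(y_n^*)\le\varepsilon_n$. So $g(h(x))\ge\langle y_n^*,h(x)\rangle-\varepsilon_n$ for $x\in\operatorname{dom}(h)$. The subgradient inequalities for $u_n^*$ and $v_n^*$ give

$$f(x)+g(h(x))\ge\big[f(p_n)-\langle u_n^*,p_n-x_n\rangle+\langle y_n^*,h(x_n)\rangle\big]+\langle u_n^*+v_n^*,x-x_n\rangle-\varepsilon_n.$$

The right-hand side tends to $0$.

(b) Put $\psi_n=y_n^*h+\delta_U$, so that $\psi_n^*(-w_n^*)\le\varepsilon_n$. Apply Theorem 2.1 to $f$ and to $\psi_n$ with $\eta=\sqrt{\varepsilon_n}$. We get $u_n^*\in\partial f(p_n)$ and $v_n^*\in\partial\psi_n(x_n)$ such that $p_n$, $x_n$, $u_n^*+v_n^*$, $f^*(u_n^*)$ and $\psi_n^*(v_n^*)$ tend to zero. For large $n$ we have $x_n\in\operatorname{int}U$, hence $\partial\psi_n(x_n)=\partial(y_n^*h)(x_n)$. The last expression in (1) equals

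$$-f^*(u_n^*)-\psi_n^*(v_n^*)+\langle u_n^*+v_n^*,x_n\rangle,$$

which tends to zero.

Under either additional assumption, one of $f$ and $\psi_n$ is continuous at $0$. Hence $\partial(f+\psi_n)=\partial f+\partial\psi_n$ everywhere. By (4), $(f+\psi_n)^*(0)\le2\varepsilon_n$. Theorem 2.1 gives $x_n\to0$ and $x_n^*\in\partial(f+\psi_n)(x_n)$ with $x_n^*\to0$ and $(f+\psi_n)(x_n)\to0$. Splitting $x_n^*$ by the sum rule yields (1) with $p_n=x_n$. $\square$

The passage from approximate to exact subgradients in (b) follows [14] and [2]. The remaining task is to obtain (4) with suitable multipliers.

**Theorem 3.2** *Let $K$ be any convex cone and $(f,g,h,a)$ admissible. Then $a$ solves $(P)$ if and only if (1) holds with $y_n^*\in\operatorname{co}S_{\varepsilon_n}$ for some $\varepsilon_n\to0$.*

**Proof.** Sufficiency is Lemma 3.1(a). Let $a$ be optimal. On $D\times(\operatorname{dom}(f^*)\times\operatorname{dom}(g^*))$ consider

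$$L_0(x,u^*,y^*)=\langle u^*,x\rangle+\langle y^*,h(x)\rangle-f^*(u^*)-g^*(y^*).$$

Its supremum over $(u^*,y^*)$ is $f(x)+g(h(x))\ge0$. By Theorem 2.2, for each $\delta>0$ there is $(u_\delta^*,y_\delta^*)$ with $L_0(\cdot,u_\delta^*,y_\delta^*)\ge-\delta$ on $D$. Taking $x=0$ gives $g^*(y_\delta^*)\le\delta$.

Fix $\varepsilon>0$. For $\delta\le\varepsilon/2$, Theorem 2.1 provides $z_\delta^*\in S_\varepsilon$ with $\|z_\delta^*-y_\delta^*\|\le\delta/\varepsilon$ and $g^*(z_\delta^*)\le2\delta$. Therefore

$$L_0(x,u_\delta^*,z_\delta^*)\ge-3\delta-\delta\|h(x)\|/\varepsilon\quad\forall x\in D.$$

Letting $\delta\to0$ for each fixed $x\in D$, we see that the supremum of $L_0(x,\cdot,\cdot)$ over $\operatorname{dom}(f^*)\times\operatorname{co}S_\varepsilon$ is nonnegative. A second application of Theorem 2.2 gives a pair $(u^*,y^*)$ in this set with $L_0(\cdot,u^*,y^*)\ge-\varepsilon$ on $D$. This pair satisfies (4) with $\varepsilon_n=\varepsilon$. Take $\varepsilon=1/n$ and apply Lemma 3.1(b). $\square$

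### 3.2 The case $h$ is bounded up to a polyhedral part

We now remove the convex hull under the following hypothesis. It is not a qualification condition, as it involves neither $f$ nor $g$.

**(H)** There are a closed ball $U$ centered at $a$, a generalized polyhedral cone $P\subseteq\operatorname{cl}K$, and functions $h_0,h_1:X\to Y^\bullet$ with domain $D=U\cap\operatorname{dom}(h)$, such that $h=h_0+h_1$ on $D$ and

- $h_0$ is $K$-convex, star $K$-lower semicontinuous and norm bounded on $D$;
- $h_1$ is $P$-convex and star $P$-lower semicontinuous.

For admissible data, (H) holds if $\operatorname{cl}K$ is generalized polyhedral: take $P=\operatorname{cl}K$ and $h_0=0$ on $D$. It also holds for every $K$ if $h$ is bounded on $D$: take $P=\{0\}$ and $h_1=0$ on $D$.

**Theorem 3.3** *Let $(f,g,h,a)$ be admissible and assume (H). Then $a$ solves $(P)$ if and only if there are sequences satisfying (1) and (2). If $a\in\operatorname{int}\operatorname{dom}(h)$ or $f$ is continuous at $a$, one can take $p_n=x_n$.*

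**Proof.** Sufficiency is Lemma 3.1(a). Let $a$ be optimal and fix $\varepsilon>0$. By Lemma 3.1(b), it is enough to find $u^*\in X^*$ and $y^*\in S_\varepsilon$ with

$$f^*(u^*)\le\varepsilon,\qquad\langle u^*,x\rangle+\langle y^*,h(x)\rangle\ge-\varepsilon\quad\forall x\in D.\tag{5}$$

We may assume $h_0(0)=h_1(0)=0$. Write $P^*$ as in (3) and put $\varphi_i=a_i^*h_1$. The functions $\varphi_i$, and the functions $z^*h_1$ and $(-z^*)h_1$ for $z^*\in Z$, are proper, convex and lower semicontinuous. So they are bounded below on $D$. By the uniform boundedness principle on $Z$, there is $M>0$ such that

$$\|x\|\le M,\quad\|h_0(x)\|\le M,\quad\varphi_i(x)\ge-M,\quad|\langle z^*,h_1(x)\rangle|\le M\|z^*\|\tag{6}$$

for all $x\in D$, $z^*\in Z$ and $i=1,\dots,m$.

The $\varphi_i$ need not be bounded above, so the correction made by Theorem 2.1 must not decrease their coefficients. We shall delete some of them beforehand and give the others a reserve.

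*Step 1: two kinds of indices.* The set

$$W=\Big\{(y^*,\mu)\in\operatorname{dom}(g^*)\times\mathbb R^m_+:\ y^*-\sum_{i=1}^m\mu_ia_i^*\in Z\Big\}$$

is convex. It projects onto $\operatorname{dom}(g^*)$, because $\operatorname{dom}(g^*)\subseteq K^*\subseteq P^*$. Let $J$ be the set of indices $j$ for which some $c>0$ satisfies

$$g^*(y^*)\ge c\mu_j\quad\forall(y^*,\mu)\in W.\tag{7}$$

We use the same $c$ for all $j\in J$, and let $I$ be the set of the remaining indices.

Let $\Gamma$ be given by Theorem 2.3 for the map $\mu\mapsto\sum_i\mu_ia_i^*+Z\in Y^*/Z$, and put $\kappa=\varepsilon/(2\Gamma)$. We claim that there are $(w^*,\nu)\in W$ and $\rho>0$ with

$$g^*(w^*)\le\kappa\rho,\qquad\nu_i\ge\rho\quad\forall i\in I.\tag{8}$$

If $I=\emptyset$, take any element of $W$ and a large $\rho$. Otherwise choose, for each $i\in I$, a pair $(w_i^*,\nu^i)\in W$ with $0\le g^*(w_i^*)<\kappa\nu_i^i/m$. Put $\rho=(\sum_{i\in I}1/\nu_i^i)^{-1}$. The convex combination of these pairs with weights $\rho/\nu_i^i$ satisfies (8).

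*Step 2: deleting the functions indexed by $J$.* On $D\times(\operatorname{dom}(f^*)\times W)$ define

$$L(x,u^*,y^*,\mu)=\langle u^*,x\rangle+\langle y^*,h(x)\rangle-\sum_{j\in J}\mu_j\varphi_j(x)-f^*(u^*)-g^*(y^*).$$

This function is concave in $(u^*,y^*,\mu)$. With $z^*=y^*-\sum_i\mu_ia_i^*\in Z$ we have, on $D$,

$$y^*h-\sum_{j\in J}\mu_j\varphi_j=y^*h_0+z^*h_1+\sum_{i\in I}\mu_i\varphi_i.$$

So $L$ is convex and lower semicontinuous in $x$.

Fix $x\in D$ and put $\tau=\big(1+c^{-1}\sum_{j\in J}|\varphi_j(x)|\big)^{-1}\in(0,1]$. From (7), $f^*\ge0$ and $h(\tau x)\le_K\tau h(x)$ we get

$$\tau L(x,u^*,y^*,\mu)\ge\langle u^*,\tau x\rangle-f^*(u^*)+\langle y^*,h(\tau x)\rangle-g^*(y^*).$$

The supremum of the right-hand side is $f(\tau x)+g(h(\tau x))\ge0$. Theorem 2.2 thus yields $\sup\min_DL\ge0$.

Let $t\in(0,1)$ and $\delta=t\kappa\rho$. Choose $u_t^*\in\operatorname{dom}(f^*)$ and $(y_t^*,\mu^t)\in W$ with $L(\cdot,u_t^*,y_t^*,\mu^t)\ge-\delta$ on $D$. Taking $x=0$ gives $f^*(u_t^*)+g^*(y_t^*)\le\delta$. Since the conjugates are nonnegative, we also have

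$$\ell_t(x):=\langle u_t^*,x\rangle+\langle y_t^*,h(x)\rangle-\sum_{j\in J}\mu_j^t\varphi_j(x)\ge-\delta\quad\forall x\in D.\tag{9}$$

*Step 3: passing to an exact subgradient.* Below, $O(t)$ denotes a quantity whose norm is at most $t$ times a constant independent of $t$. Put

$$(\hat y^*,\hat\mu)=(1-t)(y_t^*,\mu^t)+t(w^*,\nu)\in W.$$

By (8), $g^*(\hat y^*)\le2\delta$. Theorem 2.1 gives $y$ and $y^*\in\partial g(y)$ with

$$\|y\|\le\varepsilon,\qquad\|y^*-\hat y^*\|\le2\delta/\varepsilon=t\rho/\Gamma,\qquad g^*(y^*)\le4\delta.\tag{10}$$

By Theorem 2.3 there is $\mu'$ with $(y^*,\mu')\in W$ and $\|\mu'-\hat\mu\|_\infty\le t\rho$. Define

$$d^*=y^*-(1-t)y_t^*,\qquad\xi=\mu'-(1-t)\mu^t,\qquad z^*=d^*-\sum_{i=1}^m\xi_ia_i^*\in Z.$$

Since $d^*=tw^*+(y^*-\hat y^*)$ and $\xi=t\nu+(\mu'-\hat\mu)$, all three are $O(t)$. By (8), $\xi_i\ge0$ for $i\in I$. By (7) and (10), $0\le\mu_j'\le4\delta/c=O(t)$ for $j\in J$.

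Fix $u_0^*\in\operatorname{dom}(f^*)$ independently of $t$, and put $u^*=(1-t)u_t^*+tu_0^*$. Then $f^*(u^*)=O(t)$. For $x\in D$,

$$\begin{aligned}\langle u^*,x\rangle+\langle y^*,h(x)\rangle={}&(1-t)\ell_t(x)+t\langle u_0^*,x\rangle+\langle d^*,h_0(x)\rangle+\langle z^*,h_1(x)\rangle\\&+\sum_{i\in I}\xi_i\varphi_i(x)+\sum_{j\in J}\mu_j'\varphi_j(x).\end{aligned}$$

The coefficients in the last line are nonnegative and $O(t)$. By (6) and (9), the right-hand side is at least $-Ct$, with $C$ independent of $t$ and $x$. For small $t$ we obtain (5), and $y^*\in S_\varepsilon$ by (10). $\square$

Choosing $f=-\langle x^*,\cdot\rangle$ gives a chain rule.

**Corollary 3.4** *Let $(0,g,h,a)$ be admissible and assume (H). Then $x^*\in\partial(g\circ h)(a)$ if and only if there are sequences satisfying (2) and*

$$v_n^*\in\partial(y_n^*h)(x_n),\quad v_n^*\to x^*,\quad x_n\to a,\quad\langle y_n^*,h(x_n)-h(a)\rangle\to0.\tag{11}$$

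**Remark 3.5** (a) A continuous $h:X\to Y$ is bounded near $a$. So Theorem 3.9 and Corollary 3.10 in [1] are special cases. Their predecessor, for reflexive $Y$ and a closed normal cone, is Corollary 3.2 in [14].

(b) Let $Y$ be reflexive and $h$ be $K$-convex and $K$-epi-closed, as in Theorem 3.6 of [1]. Suppose that $h$ is bounded on $D=U\cap\operatorname{dom}(h)$. If $D\ni x_n\to x$, every subsequence of $(h(x_n))$ has a weak cluster point $y$, and $h(x)\le_Ky$. Thus the restriction of $h$ to $U$ is star $K$-lower semicontinuous, and Theorem 3.3 applies to it when $g$ is $K$-increasing on $Y$. In this situation neither the errors $e_n^*$ nor the auxiliary points $q_n'$ of Theorem 3.6 in [1] are needed.

(c) Theorem 3.3 covers $g(Ax,\varphi_1(x),\dots,\varphi_m(x))$ with $K=\{0\}\times\mathbb R^m_+$. Here $A$ is a bounded linear operator into any Banach space, and the $\varphi_i$ are lower semicontinuous convex functions with a common closed domain. They may be discontinuous and unbounded on that domain near $a$.

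### 3.3 The case $K$ is not polyhedral

The obstruction to exact multipliers is the following property of $K^*$.

**(N)** There are $\alpha,\beta\in K^*$ and $\gamma\in Y^*$ such that $\gamma+s\beta\in K^*+\mathbb R\alpha$ for all $s>0$, but $\gamma\notin K^*+\mathbb R\alpha$.

The function $h$ constructed below is modeled on the classical example of a lower semicontinuous convex function which is discontinuous along a parabola ([13], Section 10).

**Proposition 3.6** *Let $\dim X\ge2$ and assume (N). There are admissible data $(0,g,h,0)$ such that $\partial(g\circ h)(0)=X^*$, while no $x^*\in X^*$ admits sequences satisfying (2) and (11). This remains true if $v_n^*$ is only required to converge weakly$^*$.*

**Proof.** *Step 1: the function $g$.* The functionals $\alpha$ and $\beta$ are linearly independent. Indeed, if $\alpha=0$ or $\beta\in\mathbb R\alpha$, the first part of (N) would give $\gamma\in K^*+\mathbb R\alpha$. The set

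$$\Omega=\{(\lambda,s)\in\mathbb R^2:\gamma+\lambda\alpha+s\beta\in K^*\}$$

is closed and convex, satisfies $\Omega+\mathbb R^2_+=\Omega$, and projects onto $(0,\infty)$ in the second coordinate. Hence $\Lambda(s)=\inf\{\lambda:(\lambda,s)\in\Omega\}$ is convex and nonincreasing on $(0,\infty)$. Since $\Omega$ is closed, $\Lambda(s)\to+\infty$ as $s\downarrow0$. In particular, $\Lambda$ is finite and continuous on some interval $(0,\bar s]$ with $\bar s\le1$. On this interval put

$$w(s)=\gamma+\Lambda(s)\alpha+s\beta\in K^*.$$

Define

$$g(y)=\sup_{(\lambda,s)\in\Omega}\big[\langle\gamma+\lambda\alpha+s\beta,y\rangle-s\big].\tag{12}$$

This function is proper, convex, lower semicontinuous and $K$-increasing, with $g(0)=0$. Moreover, $g(y)=+\infty$ whenever $\langle\alpha,y\rangle>0$.

The function $g-\gamma$ is the support function of $\Omega$ composed with the surjective affine map $y\mapsto(\langle\alpha,y\rangle,\langle\beta,y\rangle-1)$. So every $y^*\in\partial g(y)$ has the form $\gamma+\lambda\alpha+s\beta$, where $(\lambda,s)$ attains the supremum in (12). Then $g(y)-\langle y^*,y\rangle=-s$.

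Suppose in addition that $\langle\beta,y\rangle<1$. If $\langle\alpha,y\rangle=0$, then $s$ would be the least element of $(0,\infty)$, which is impossible. Thus $\langle\alpha,y\rangle<0$, and $\lambda=\Lambda(s)$. Consequently (2) forces

$$y_n^*=w(\sigma_n)\ \text{ for large }n,\quad\text{with }0<\sigma_n\to0.\tag{13}$$

*Step 2: the function $h$.* Choose $b\in Y$ with $\langle\alpha,b\rangle=1$, and a number

$$R>\max\{\Lambda(\bar s),\ 1+|\langle\gamma,b\rangle|+|\langle\beta,b\rangle|\}.$$

Choose $\bar s>s_1>s_2>\dots\to0$ with $\Lambda(s_i)=R+2^i$. As $w(s_i)-\alpha\notin K^*$, there is $k_i\in K$ with $0\le\langle w(s_i),k_i\rangle<\langle\alpha,k_i\rangle$. Normalize it so that $\langle\alpha,k_i\rangle=1$. For $0<s\le s_i$ we then have $\langle\gamma+s\beta,k_i\rangle\le1-\Lambda(s_i)$. Since $\langle\alpha,k_i-b\rangle=0$, it follows that

$$\langle w(s),k_i-b\rangle\le-2^i\qquad(0<s\le s_i).\tag{14}$$

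Identify $\mathbb R^2$ with a subspace of $X$, and let $E=\{(r,t)\in\mathbb R^2:r^2\le t\}$. Define

$$h(r,t)=\sum_{i=1}^\infty2^{-i}(r-it)_+\,k_i+(2t-r)b\quad\text{on }E,$$

where $q_+=\max\{q,0\}$, and put $h=\infty_Y$ outside $E$. At each point of $E$ only finitely many terms are nonzero, so $h$ is well defined and $K$-convex. For $y^*\in K^*$, the restriction of $y^*h$ to the closed set $E$ is a linear function plus a series of nonnegative continuous functions. So $h$ is star $K$-lower semicontinuous.

From $\sum_i2^{-i}(it-r)=2t-r$ we obtain

$$\langle\alpha,h(r,t)\rangle=\sum_{i=1}^\infty2^{-i}(it-r)_+>0\quad\text{on }E\setminus\{0\}.$$

Hence $g\circ h=\delta_{\{0\}}$ and $\partial(g\circ h)(0)=X^*$.

*Step 3: the contradiction.* For $m\ge2$ let $z_m=(1/m,1/m^2)\in E$. Then

$$m^2h(z_m)=\sum_{i<m}2^{-i}(m-i)(k_i-b)+2^{1-m}b.$$

If $s_m\le s\le s_{m-1}$, then $\langle w(s),b\rangle\le2R+2^m$, and (14) gives

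$$\langle w(s),h(z_m)\rangle\le\frac1{m^2}\Big(-\frac{m(m-1)}2+R+2\Big).\tag{15}$$

Assume that (2) and (11) hold. With $\sigma_n$ as in (13), choose $m(n)\to\infty$ such that $s_{m(n)}\le\sigma_n\le s_{m(n)-1}$. By (15),

$$\limsup_n\,\langle y_n^*,h(z_{m(n)})\rangle\le-\tfrac12.$$

On the other hand, $(v_n^*)$ is bounded, and so

$$\langle y_n^*,h(z_{m(n)})\rangle\ge\langle y_n^*,h(x_n)\rangle+\langle v_n^*,z_{m(n)}-x_n\rangle\to0.$$

This is a contradiction. $\square$

**Lemma 3.7** *If $\operatorname{cl}K-\operatorname{cl}K$ is closed and (N) fails, then $\operatorname{cl}K$ is generalized polyhedral.*

**Proof.** We may assume that $K$ is closed. By the Hahn–Banach theorem, functionals satisfying (N) on the subspace $K-K$ would extend to functionals satisfying (N) on $Y$. So we may also assume $Y=K-K$. We order $Y^*$ by $K^*$ and denote its closed unit ball by $B$.

*Step 1: $T=K^*\cap F$ is polyhedral for every finite dimensional subspace $F\subseteq Y^*$.* Let $\alpha\in T$ and $\gamma\in\operatorname{cl}(T+\mathbb R\alpha)$. Take $\beta$ in the relative interior of $T$. Then $\beta$ lies in the relative interior of $T+\mathbb R\alpha$, so $\gamma+s\beta\in T+\mathbb R\alpha$ for all $s>0$. Since (N) fails and $\gamma\in F$, we get $\gamma\in T+\mathbb R\alpha$. Thus $T+\mathbb R\alpha$ is closed for every $\alpha\in T$.

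A finite dimensional convex cone with this property is polyhedral. This is classical (cf. [9]), and we recall the argument, which is an induction on the dimension of the ambient space. If $T$ contains a line, factor out its lineality space and use the induction hypothesis.

Now let $T$ be pointed and $0\ne\alpha\in T$. The cone $T+\mathbb R\alpha$ contains a line. It has the same property, because $T+\mathbb R\alpha+\mathbb R\alpha'=T+\mathbb R(\alpha+\alpha')$ for $\alpha'\in T$. So it is finitely generated. Each generator is a feasible direction of $T$ at $\alpha$, and small elements of this cone are nonnegative combinations of the generators with small coefficients. Therefore $\alpha+2(\alpha'-\alpha)\in T$ for all $\alpha'\in T$ near $\alpha$. Such an $\alpha'$ can span an extreme ray only if it is a multiple of $\alpha$. Hence the unit vectors on the extreme rays of $T$ have no accumulation point, and there are finitely many of them.

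*Step 2: some $e\in K^*$ majorizes $K^*\cap B$.* Otherwise we can choose $w_n\in K^*\cap B$ inductively so that

$$2^{-N-1}w_{N+1}\not\le\sum_{n\le N}(N-n)2^{-n}w_n\quad\forall N\ge1.\tag{16}$$

Put

$$\alpha=\sum_n2^{-n}w_n,\qquad\beta=\sum_nn^22^{-n}w_n,\qquad\gamma=-\sum_nn2^{-n}w_n.$$

Since $sn^2-n+1/(4s)\ge0$, we have $\gamma+s\beta+\alpha/(4s)\in K^*$ for all $s>0$. As (N) fails, $\gamma+N\alpha\in K^*$ for some integer $N\ge1$. But then

$$\sum_{n\le N}(N-n)2^{-n}w_n\ge\sum_{n>N}(n-N)2^{-n}w_n\ge2^{-N-1}w_{N+1},$$

contrary to (16).

*Step 3: $K^*$ is finite dimensional.* Let $Q=\{w\in Y^*:-e\le w\le e\}$. By Step 2, $K^*\subseteq\operatorname{span}Q$. The set $Q$ is absolutely convex and weak$^*$ closed. It is pointwise bounded on $Y=K-K$, hence weak$^*$ compact.

Consider the continuous seminorm $p(y)=\max_{w\in Q}\langle w,y\rangle$. By the bipolar theorem, $Q$ is the set of all linear functionals dominated by $p$. So $\operatorname{span}Q$, with unit ball $Q$, is the dual of the completion of $(Y/\ker p,p)$.

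For a finite dimensional subspace $F$ containing $e$, we have $Q\cap F=(e-T)\cap(T-e)$ with $T=K^*\cap F$. This is a polytope by Step 1. Hence all finite dimensional sections of $Q$ are polytopes, and Theorem 2.4 shows that $\operatorname{span}Q$ is finite dimensional.

By Step 1 again, $K^*$ is finitely generated. Thus $K$ is the intersection of finitely many closed half-spaces of $K-K$, and so it is generalized polyhedral. $\square$

**Theorem 3.8** *Let $\dim X\ge2$, and let $K\subseteq Y$ be a convex cone such that $\operatorname{cl}K-\operatorname{cl}K$ is closed. The following statements are equivalent:*

*(a) for all admissible $(f,g,h,a)$, the point $a$ solves $(P)$ if and only if there are sequences satisfying (1) and (2);*

*(b) for all admissible $(0,g,h,a)$, every $x^*\in\partial(g\circ h)(a)$ admits sequences satisfying (2) and (11);*

*(c) $\operatorname{cl}K$ is generalized polyhedral.*

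**Proof.** Theorem 3.3 gives (c)$\Rightarrow$(a). Taking $f=-\langle x^*,\cdot\rangle$ gives (a)$\Rightarrow$(b). If (b) holds, then (N) fails by Proposition 3.6, and Lemma 3.7 gives (c). $\square$

**Remark 3.9** (a) The assumption on the span holds if $\dim Y<\infty$ or $K-K=Y$. So, for $\dim X\ge2$, exact multipliers can fail to exist for the Lorentz cones of dimension at least three, the cones of positive semidefinite matrices of order at least two, and the positive cone of every infinite dimensional Banach lattice. For these cones the difficulty noted in Remark 3.12(a) of [1] cannot be overcome by another proof, and the convex hull in Theorem 3.2 cannot be omitted.

(b) Star $K$-lower semicontinuity cannot be replaced by $K$-epi-closedness in the polyhedral case. Take $X=Y=\mathbb R^2$ and $K=\mathbb R^2_+$. Let $h(r,t)=(t,r^2/t)$ for $t>0$, $h(0,0)=0$, and $h=\infty_Y$ elsewhere. This function is $K$-convex and $K$-epi-closed. For $f(r,t)=r$ and $g=\delta_{(-\infty,0]\times\mathbb R}$, the origin is the only feasible point, so it is optimal. Every subgradient of $g$ has the form $y^*=(\lambda,0)$, and then every subgradient of $y^*h$ has first coordinate $0$. Hence $u_n^*+v_n^*\to0$ is impossible.

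(c) Theorem 3.3 and Proposition 3.6 make no assumption on the span of $K$. For $\dim X\ge2$, the only cones we leave undecided are those whose closure has nonclosed linear span and for which (N) fails.
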